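# Copula Collapsibility for Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Under informative censoring, survival curves are commonly recovered by assuming a copula for the event and censoring times. A recent framework for causal fairness allows this assumption to be made either within covariate strata or at the population level. We ask when the same copula can be correct at both levels, and answer in four steps. (1) For any covariates and any conditional margins, such a copula exists, and outside an explicit degenerate case it is unique. (2) For two strata that differ at all, it is never a non-degenerate frailty copula. (3) For finitely many strata that differ at all, it is never a Clayton or Frank copula. (4) With a continuous covariate, it can be any Clayton copula, by a construction from potential theory. The margins need only be continuous. Consequently, using one standard copula at two levels can force indirect effects, spurious effects, or the entire disparity to be zero.

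## 1 Introduction

Event and censoring times often share unmeasured causes, so that the survival curve is not identified. A standard remedy is to fix their copula, apply the copula-graphic estimator [21, 16], and vary the strength of dependence. For one population, this assumption is usually regarded as untestable.

A fairness analysis involves many populations: demographic groups, covariate strata, and counterfactual recombinations of these. Plečko [15] decomposes survival disparities into direct, indirect, and spurious effects, and offers two places to impose the copula. *Route I* imposes it conditionally on covariates, and *Route II* imposes it on potential outcomes after the covariates are averaged out. Both routes index the copula by Kendall's $\tau$. We study whether the two routes can describe the same world.

**Example 1 (Readmission after ICU).** Let $T$ be the time to readmission to an intensive care unit (ICU), and let $C$ be the time to death. One analyst studies the whole cohort under a Clayton copula with $\tau=0.5$. Another studies minority and majority patients separately, under the same copula. Neither appears to assume anything about disparities. We show that if both are right, the two groups have identical laws of $(T,C)$.

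Our contributions are as follows:

(i) We describe all copulas that hold at both levels for given margins, and determine when there is only one (Thm. 1).

(ii) We prove an impossibility result for two strata that covers every non-degenerate frailty copula (Thm. 2).

(iii) We extend it to any finite number of strata for the Clayton and Frank families (Thm. 3), and show that finiteness is essential (Prop. 4).

(iv) We derive the consequences for causal decompositions of survival disparities (Cor. 5).

### 1.1 Related Work

The closest precedent for Thm. 2 is due to Yule [20]. If two variables are independent within each of two strata and in the pooled population, then at least one of them is independent of the stratum. For frailty copulas, we show that *both* must be. Collapsibility has also been studied for odds ratios, relative risks and distribution dependence [19, 18, 13]. Conditional and unconditional copulas are known to differ in general [9, 17], but we know of no characterization of when they agree.

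The self-similar copulas of Fredricks, Nelsen and Rodríguez-Lallena [7] are the case of Thm. 1 in which the strata occupy cells of a grid and have affine margins. Our proof uses random iteration of monotone maps, a classical device [6].

Recent work obtains identification or refutation of Archimedean censoring models from exclusion restrictions [1, 22]. We impose none. Liu [12] proves linear independence of standard copulas, which concerns mixture components with common margins. Here each component has its own arbitrary margins. In form, Cor. 5 resembles the impossibility theorems for risk scores [10, 5].

### 1.2 Preliminaries

We use the standard fairness model with informative censoring from [15]. It has a binary attribute $X$, confounders $Z$, mediators $W$, and latent times $T,C$. We observe $M=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$. We assume overlap: the laws of $(Z,W)$ given $x_0$ and given $x_1$ are mutually absolutely continuous.

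By the identification result of [15], the law of $(T_{x_y,W_{x_w}},C_{x_y,W_{x_w}})$ given $X=x_z$ is
$$\int P(T,C\mid x_y,z,w)\,P(dw\mid x_w,z)\,P(dz\mid x_z).\tag{1}$$
Write $S_{x_y,x_w\mid x_z}$ for the survival function of its first coordinate. The disparity $\mathrm{TV}=S_{x_1,x_1\mid x_1}-S_{x_0,x_0\mid x_0}$ equals $x\text{-DE}-x\text{-IE}-x\text{-SE}$, where
$$x\text{-DE}=S_{x_1,x_0\mid x_0}-S_{x_0,x_0\mid x_0},\quad x\text{-IE}=S_{x_1,x_0\mid x_0}-S_{x_1,x_1\mid x_0},\quad x\text{-SE}=S_{x_1,x_1\mid x_0}-S_{x_1,x_1\mid x_1}.$$

All survival functions are continuous, equal $1$ at time $0$, and tend to $0$. A law *has copula* $\mathcal C$ if $P(T>t,C>c)=\mathcal C(P(T>t),P(C>c))$. Route I assumes this of every $P(T,C\mid x,z,w)$. Route II assumes it of the laws (1).

A strict Archimedean copula is $\mathcal C(u,v)=\psi(\varphi(u)+\varphi(v))$, where $\psi=\varphi^{-1}:[0,\infty]\to[0,1]$ is a convex decreasing bijection. Two examples are
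$$\text{Clayton } (\theta>0):\ (u^{-\theta}+v^{-\theta}-1)^{-1/\theta},\qquad \text{Frank } (\theta\ne0):\ -\frac1\theta\log\Big(1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\Big).$$

## 2 Collapsible Copulas – Arbitrary Covariates

Let $L$ be any covariate, and call its values *strata*. Let $S_\ell,G_\ell$ be the survival functions of $T,C$ given $L=\ell$, and put $S=\mathbb E S_L$ and $G=\mathbb E G_L$. On any interval where $S$ is constant, $S_L$ is almost surely constant, and likewise for $G$. We may therefore write
$$S_\ell=u_\ell\circ S,\qquad G_\ell=v_\ell\circ G.$$
Here $u_\ell,v_\ell$ are continuous non-decreasing maps of $[0,1]$ onto itself, with $\mathbb E u_L(s)=s$ and $\mathbb E v_L(r)=r$.

If every stratum has copula $\mathcal C$, the population has copula $\Psi\mathcal C(s,r)=\mathbb E\,\mathcal C(u_L(s),v_L(r))$. We call $\mathcal C$ *collapsible* over $L$ if
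$$\mathcal C(s,r)=\mathbb E\,\mathcal C(u_L(s),v_L(r))\qquad\text{for all } s,r\in[0,1].\tag{2}$$

Let $E_T=\{s:u_L(s)=s\text{ a.s.}\}$ be the set of survival levels at which all strata tie, and define $E_C$ likewise. Both sets contain $0$ and $1$. Below, $\|\cdot\|$ is the supremum norm. All remaining proofs are in the appendices.

**Theorem 1 (Margins Determine the Collapsible Copula).** *Fix the law of $L$ and the conditional margins.*

*(a) For every copula $\mathcal D$, the iterates $\Psi^n\mathcal D$ converge uniformly. The limit is the only collapsible copula that agrees with $\mathcal D$ on $E_T\times E_C$.*

*(b) There is exactly one collapsible copula $\mathcal C^*$ if and only if $E_T=\{0,1\}$ or $E_C=\{0,1\}$.*

*(c) If $E_T=\{0,1\}$, there are numbers $\varepsilon_n\downarrow0$, depending only on the law of $u_L$, such that $\|\mathcal C-\mathcal C^*\|\le n\|\Psi\mathcal C-\mathcal C\|+\varepsilon_n$ for all $\mathcal C$ and $n$.*

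*(d) If $\mathcal C^*$ is unique and $\mathrm{Cov}(S_L(t),G_L(c))\ge0$ for all $t,c$, then $\mathcal C^*(s,r)\ge sr$. The same holds with both inequalities reversed.*

Thus, given non-degenerate margins, agreement between the two levels leaves no free dependence parameter. By (c), approximate agreement is possible only near $\mathcal C^*$. By (d), a covariate that hastens events and delays censoring forces negative dependence. We next ask whether $\mathcal C^*$ can be one of the copulas used in practice.

### 2.1 Collapsibility over Two Groups

**Assumption A.** *$\mathcal C$ is strict Archimedean, $\psi$ is $C^2$ on $(0,\infty)$, and $f=-\psi'$. The function $m=-f'/f$ is monotone and has a finite limit $\kappa$ at infinity, which it never attains.*

Every frailty copula $\psi(x)=\mathbb E e^{-x\Theta}$ with non-constant $\Theta>0$ satisfies this assumption. Indeed, $m(x)$ is the mean of $\Theta$ under the law tilted by $\Theta e^{-x\Theta}$, and $-m'(x)>0$ is its variance. This covers the Clayton, Gumbel and Joe families. The Frank family qualifies for both signs of $\theta$, since there $1/m(x)=1-(1-e^{-\theta})e^{-x}$.

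**Theorem 2 (Two-Group Impossibility).** *Let $L$ take two values and let $\mathcal C$ satisfy Assumption A. Then $\mathcal C$ is collapsible over $L$ if and only if $S_1=S_2$ and $G_1=G_2$.*

The requirement that $\kappa$ is not attained cannot be dropped. If $m=\kappa$ on $[x_0,\infty)$, then $\mathcal C(u,v)=v e^{-\kappa\varphi(u)}$ for $v\le\psi(x_0)$, and the censoring curves may differ in that range. Independence is the case $x_0=0$.

### 2.2 Collapsibility over Many Strata

Yule's conclusion fails for three strata, since two non-constant functions on three points can be uncorrelated. The Clayton and Frank families behave differently.

**Theorem 3 (Finite-Strata Impossibility).** *Let $L$ take finitely many values, each with positive probability, and let $\mathcal C$ be a Clayton or Frank copula.*

*(a) $\mathcal C$ is collapsible over $L$ if and only if $S_\ell=S$ and $G_\ell=G$ for every $\ell$.*

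*(b) Let $\mathcal C$ be Frank, or Clayton with $1/\theta\notin\mathbb N$, and let $S(t^*),G(t^*)<1$. If (2) holds for $s\ge S(t^*)$ and $r\ge G(t^*)$, then $S_\ell=S$ and $G_\ell=G$ on $[0,t^*]$.*

Part (b) uses the copula assumption only during follow-up. Although the number of strata is arbitrary, the theorem does not extend to continuous covariates.

**Proposition 4 (Continuous Covariates).** *For every Clayton copula, there is a standard fairness model with a two-dimensional continuous mediator in which Routes I and II both hold with that copula, and $x\text{-IE}(t)\neq0$ for all $t>0$. The same holds with a confounder in place of the mediator and $x\text{-SE}$ in place of $x\text{-IE}$.*

The construction reads a Clayton survival function as a Newtonian potential in dimension $2+2/\theta$. Collapsibility then follows from the mean value property of harmonic functions.

### 2.3 Consequences for Causal Fairness

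**Corollary 5 (Fairness by Assumption).** *Suppose that Route II holds with a copula $\mathcal C$ satisfying Assumption A.*

*(a) If the pooled law of $(T,C)$ has copula $\mathcal C$, then $\mathrm{TV}\equiv0$, and $(M,\delta)$ is independent of $X$.*

*(b) If the unconditional law of $(T_{x_1},C_{x_1})$ has copula $\mathcal C$, then $x\text{-SE}\equiv0$.*

*(c) Suppose that Route I holds with $\mathcal C$. Suppose also that $(Z,W)$ takes two values, or that it takes finitely many and $\mathcal C$ is Clayton or Frank. Then $x\text{-IE}\equiv x\text{-SE}\equiv0$, and $(M,\delta)$ is independent of $(Z,W)$ given $X$.*

*Proof.* For (a), the laws (1) with $x_y=x_w=x_z$ are those of the two factual groups, so Thm. 2 applies with $L=X$. For (b), do the same with $x_y=x_w=x_1$. For (c), apply Thm. 2 or 3 within each group, with $L=(Z,W)$. Then $P(T,C\mid x,z,w)$ does not depend on $(z,w)$, so by overlap (1) depends only on $x_y$. ∎

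Parts (a) and (b) place no restriction on $(Z,W)$. In (a) and (c), the combined assumptions can be refuted from observed data.

## 3 Case Study – Readmission Disparities in ICU

The readmission analysis in [15] uses Route II with $\tau\in\{0.1,0.5,0.8\}$. We do not reanalyze those data, and our results do not show that Route II alone is inconsistent. They do limit how its sensitivity parameter can be read.

Suppose the family is Frank or Clayton. For Clayton, the three values of $\tau$ give $1/\theta=4.5$, $0.5$ and $0.125$, so Thm. 3(b) applies within the observed follow-up. If the two groups differ anywhere in the cumulative incidence of readmission or of death, then the whole cohort cannot have the copula assumed for the groups. Likewise, if a categorical variable such as admission diagnosis affects either incidence within a group, then its strata cannot all have that copula. A value of $\tau$ should therefore be elicited and reported together with the population it refers to.

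**Limitations & Future Work.** Apart from Thm. 1(c), the results concern exact agreement, and they do not bound the bias caused by choosing the wrong level. Thm. 1 takes the true margins as given, so it does not identify $\tau$ from censored data. Thm. 2 uses the whole time axis. We leave open whether Thm. 3 holds for the Gumbel family, and whether its part (b) holds when $1/\theta\in\mathbb N$.

# Technical Appendices

## A Proof of Theorem 1

Let $L_1,L_2,\dots$ be independent copies of $L$. Put $(U_0,V_0)=(s,r)$ and $(U_n,V_n)=(u_{L_n}(U_{n-1}),v_{L_n}(V_{n-1}))$. Then $\Psi^n\mathcal D(s,r)=\mathbb E\,\mathcal D(U_n,V_n)$.

Both coordinates are bounded martingales, so they converge almost surely and in $L^1$. The function $d(s)=\mathbb E|u_L(s)-s|$ is continuous, and $\mathbb E d(U_n)=\mathbb E|U_{n+1}-U_n|\to0$. Hence $U_\infty\in E_T$, and similarly $V_\infty\in E_C$.

(a) We obtain $\Psi^n\mathcal D(s,r)\to\mathbb E\,\mathcal D(U_\infty,V_\infty)$. Copulas are uniformly Lipschitz, so the convergence is uniform and the limit is a copula. It is fixed by $\Psi$, because $\Psi$ is non-expansive in $\|\cdot\|$. It equals $\mathcal D$ on $E_T\times E_C$, where the chain does not move. Finally, a collapsible copula equals its own limit, so its values on $E_T\times E_C$ determine it.

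(b) If either set is $\{0,1\}$, all copulas agree on $E_T\times E_C$. Otherwise, $uv$ and $\min\{u,v\}$ differ there.

(c) By the Fréchet bounds, two copulas differ at $(u,v)$ by at most $\min\{u,1-u\}$. Thus
$$\|\Psi^n\mathcal C-\mathcal C^*\|\le\varepsilon_n:=\sup_s\mathbb E\min\{U_n,1-U_n\}.$$
The expectation is continuous in $s$, is non-increasing in $n$ by concavity, and tends to $0$. Dini's theorem gives $\varepsilon_n\downarrow0$. Non-expansiveness gives $\|\Psi^n\mathcal C-\mathcal C\|\le n\|\Psi\mathcal C-\mathcal C\|$.

(d) With $\Pi(s,r)=sr$, the hypothesis says $\Psi\Pi\ge\Pi$. Since $\Psi$ preserves order, $\mathcal C^*=\lim\Psi^n\Pi\ge\Pi$. The reverse case is identical. ∎

## B Proof of Theorem 2

Equal margins clearly give (2). Conversely, assume (2), and let $\lambda_1,\lambda_2>0$ be the stratum probabilities. Since $m\to\kappa$, we have $f(x+y)/f(y)\to e^{-\kappa x}$ as $y\to\infty$, locally uniformly in $x$.

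### B.1 The Case $\kappa>0$

By l'Hôpital's rule, $\mathcal C(u,v)/v\to h(u):=e^{-\kappa\varphi(u)}$ as $v\downarrow0$. Also $f/\psi\to\kappa$, which gives $h(cu)/h(u)\to c$ as $u\downarrow0$.

Let $w$ be a limit point of $(v_i(r)/r)_i$ as $r\downarrow0$, and let $w'$ be a limit point of $(u_i(s)/s)_i$ as $s\downarrow0$. Then $\sum\lambda_iw_i=\sum\lambda_iw_i'=1$. Dividing (2) by $r$, or by $s$, and passing to the limit gives
$$h(s)=\sum\lambda_iw_i\,h(u_i(s)),\qquad h(r)=\sum\lambda_iw_i'\,h(v_i(r)).\tag{3}$$
Divide the first identity by $h(s)$ and pass to the limit again. This gives $\sum\lambda_iw_iw_i'=1$, that is, $(w_1-w_2)(w_1'-w_2')=0$. By symmetry, assume $w=(1,1)$.

With $x=\varphi(u)$, we have $h'(u)=\kappa e^{-\kappa x}/f(x)$. Its logarithmic derivative in $x$ is $m(x)-\kappa\neq0$, so $h$ is strictly convex or strictly concave. The first identity in (3) now forces $u_1=u_2$. Then $w'=(1,1)$, and the second forces $v_1=v_2$.

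### B.2 The Case $\kappa=0$

Now $m$ is positive and non-increasing. Hence $f$ is strictly decreasing and $\psi$ is strictly convex. Put $a_i=\varphi\circ u_i\circ\psi$ and $b_i=\varphi\circ v_i\circ\psi$. These are continuous non-decreasing maps of $[0,\infty]$ onto itself, and (2) becomes
$$\psi(x+y)=\sum\lambda_i\,\psi(a_i(x)+b_i(y)).\tag{4}$$
Write $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Call $a$ *trivial* if $a(x)=(x,x)$ for all $x$. We suppose that $a,b$ are not both trivial and derive a contradiction. Two facts are used repeatedly.

*(F1) If $a(x)=(e_1x,e_2x)$, then $a$ is trivial.* Let $R$ have survival function $\psi$, and let $J\sim\lambda$ be independent of $R$. At $y=0$, (4) says that $\log R$ and $\log R-\log e_J$ have the same law. So the characteristic function of $\log e_J$ equals $1$ near the origin, and $e_J=1$.

*(F2) If $a_2(x)=cx$ and $b_2(y)=cy$, then $a$ is trivial.* By (4), $a_1(x)+b_1(y)$ depends only on $x+y$. Hence $a_1=b_1$ is additive. It is finite near $0$, so it is linear, and (F1) applies.

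**Step 1: Linear relations at infinity.** For large arguments, and with $f(\infty)=0$, set
$$p_i(y)=\lambda_i\frac{f(b_i(y))}{f(y)},\qquad q_i(x)=\lambda_i\frac{f(a_i(x))}{f(x)}.$$
Subtract (4) at $x'>x$ from (4) at $x$, divide by $f(y)$, and let $y\to\infty$. The left side tends to $x'-x$. The terms on the right are non-negative. Taking $x=0$ and $a_i(x')=1$ shows that $p_i(y)$ is bounded. For every limit point $p$ of $p(y)$, we then get
$$x'-x=\sum_{i:\,a_i(x')<\infty}p_i\,\big(a_i(x')-a_i(x)\big),\tag{5}$$
provided that no $a_i$ is finite at $x$ and infinite at $x'$.

Suppose that $a_1$ first becomes infinite at some $x^*<\infty$. Then $a_2$ is finite on $[0,\infty)$, because $\psi>0$ there. Letting $x'\uparrow x^*$ in (5) gives $p_1=0$. Applying (5) on each side of $x^*$ gives $a_2(x)=cx$ with $c=1/p_2$. For $x\ge x^*$, (4) yields
$$\lambda_2\psi(cx+b_2(y))=\psi(x+y)=\lambda_2\psi(cx+cy).$$
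So $b_2(y)=cy$, and (F2) gives a contradiction.

By symmetry, $a$ and $b$ are therefore finite on $[0,\infty)$. All limit points $p$ of $p(y)$ and $q$ of $q(x)$ satisfy
$$p\cdot a(x)=x,\qquad q\cdot b(y)=y.\tag{6}$$

**Step 2: The limits exist.** Suppose $a(x)=(x,x)$ for all large $x$. Then $q=\lambda$, so $y=\sum\lambda_ib_i(y)$, while $\psi(y)=\sum\lambda_i\psi(b_i(y))$. Strict convexity makes $b$ trivial, and the same argument then makes $a$ trivial. Hence $a_1\ne a_2$ at arbitrarily large arguments, and likewise $b_1\neq b_2$.

Two distinct limit points $p$ would, by (6), make $a$ linear, which (F1) excludes. So $p(y)\to p$, and likewise $q(x)\to q$.

**Step 3: Ordering.** With $x=\varphi(u)$ and $y=\varphi(v)$, we have $\partial_u\mathcal C=f(x+y)/f(x)$. Since $m$ is positive and non-increasing, it follows that $\partial_u^2\mathcal C\le0$, $\partial_v^2\mathcal C\le0$ and $\partial_u\partial_v\mathcal C>0$. So $\mathcal C$ is strictly concave on every segment of negative slope. Equation (2) therefore forces $(u_2(s)-u_1(s))(v_2(r)-v_1(r))\ge0$ for all $s,r$. After relabeling the strata,
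$$a_2(x)\le x\le a_1(x),\qquad b_2(y)\le y\le b_1(y).$$
In particular, $p_2,q_2\ge\lambda_2>0$. The function $f\circ\varphi$ has derivative $m\circ\varphi$, so it is convex. Jensen's inequality then gives $p_1+p_2\ge1$.

**Step 4: $p=q$, and $p_1>0$.** Suppose $p_1=q_1=0$. By (6), $a_2(x)=x/p_2$ and $b_2(x)=x/q_2$, so
$$q_2/p_2=\lim_{x\to\infty} f(x/p_2)/f(x/q_2).$$
Since $f$ decreases, this forces $p_2=q_2$, and (F2) gives a contradiction. By symmetry between $a$ and $b$, assume $p_1>0$. Then $a$ is Lipschitz, by (6) and monotonicity.

Suppose $p\neq q$. Differentiating (6), and (4) at $y=0$, gives $p\cdot a'(x)=1$ and $q(x)\cdot a'(x)=1$ for almost all large $x$. Thus $q\cdot a'(x)\to1$. It follows that $p,q$ are linearly independent and that $a'(x)\to e$, where $p\cdot e=q\cdot e=1$. Hence $a(x)/x\to e$, with $e_1\ge1\ge e_2$.

We have $\psi(a_2(x))/\psi(x)\ge1$, and by l'Hôpital's rule this ratio tends to $q_2e_2/\lambda_2$. So $e_2>0$. Also $b_2(y)/y\to e_2$. This follows by the argument used for $a$ if $q_1>0$, and directly from (6) if $q_1=0$.

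*Suppose $e_2<1$.* For some $c<1$ and all large $x$,
$$(1-c)\,x\,m(x)\le\int_{a_2(x)}^x m=\log\frac{q_2(x)}{\lambda_2}.$$
So $x\,m(x)$ is bounded at infinity. Since $a_2(x)/b_2(x)\to1$, we get $f(a_2(x))/f(b_2(x))\to1$, that is, $p_2=q_2$. Then $(p-q)\cdot e=0$ gives $p_1=q_1$, a contradiction.

*Suppose $e_2=1$.* From $p\cdot e=1$, $p_1>0$ and $p_1+p_2\ge1$, we get $e=(1,1)$. So $p_1+p_2=q_1+q_2=1$, and (6) becomes $p_1(a_1-x)=p_2(x-a_2)$. At $y=0$, (4) reads
$$\lambda_1\big(\psi(x)-\psi(a_1)\big)=\lambda_2\big(\psi(a_2)-\psi(x)\big).$$
Since $f$ decreases, this implies $q_1(x)(a_1-x)\le q_2(x)(x-a_2)$. Let $x\to\infty$ through points where $a_1\neq a_2$ to obtain $q_1p_2\le q_2p_1$. The same argument for $b$ gives the reverse inequality. So $p,q$ are linearly dependent, a contradiction.

**Step 5: Conclusion.** Now $p=q$ has positive entries, and both $a$ and $b$ are Lipschitz. Choose $y_0$ with $b_2(y_0)>0$. For $y>y_0$, put
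$$N_i(x,y)=\lambda_i f(a_i(x)+b_i(y))/f(x+y).$$
Differentiating (4) and (6) gives, almost everywhere,
$$N\cdot a'(x)=N\cdot b'(y)=p\cdot a'(x)=p\cdot b'(y)=1.$$
Where $a'(x)\neq b'(y)$, these two vectors are linearly independent, so $N=p$.

On the set $\{N=p\}$, the vector $a(x)+b(y)$ is a function of $x+y$, because $f$ is injective. A Lipschitz function of one variable has derivative zero almost everywhere on a level set. Applying this on each line $x+y=\text{const}$ shows that $a'(x)=b'(y)$ almost everywhere on $\{N=p\}$ as well.

Thus $a'(x)=b'(y)$ for almost all $x>0$ and $y>y_0$. So $a$ is linear, and hence trivial by (F1). This contradicts Step 2. ∎

## C Proof of Theorem 3

Equal margins clearly give (2), so we prove the converse. Index the strata by $i=1,\dots,k$, with probabilities $\lambda_i$. Let the index $0$ denote the population, with $u_0(s)=s$, $v_0(r)=r$ and $\lambda_0=-1$. Then (2) reads $\sum_{i\ge0}\lambda_i\mathcal C(u_i,v_i)=0$. All $u_i,v_i$ are Lipschitz, since they are monotone and average to the identity.

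We redefine $a_i,b_i$ as follows, and put $z_i=a_i(s)+b_i(r)$.

| Family | $a_i$ | $b_i$ | $\mathcal C(u_i,v_i)$ |
|---|---|---|---|
| Clayton, $\alpha=1/\theta$ | $u_i^{-\theta}-\frac12$ | $v_i^{-\theta}-\frac12$ | $z_i^{-\alpha}$ |
| Frank | $(e^{-\theta u_i}-1)^{-1}$ | $(e^{-\theta v_i}-1)/(e^{-\theta}-1)$ | $-\theta^{-1}\log(z_i/a_i)$ |

Let $s_i=\max\{s:u_i(s)=0\}$ and $r_i=\max\{r:v_i(r)=0\}$. These values cut the rectangle on which (2) is assumed into finitely many open *cells*. On a cell, the set $I=\{i\ge0:u_i,v_i>0\}$ is constant, and the other terms of (2) vanish.

### C.1 Frank, and Clayton with $\alpha\notin\mathbb N$

We prove (b), which implies (a) for these copulas. Steps 1–4 show that, almost everywhere on each cell,
$$\frac{a_i'b_i'}{z_i^2}=\frac{a_0'b_0'}{z_0^2}\qquad(i\in I).\tag{7}$$
Steps 2 and 3 adapt standard arguments of differential algebra [11]. For the basic facts on varieties, see [14].

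**Step 1: Reduction to analytic margins.** We use the following fact [8, 2]: the common zero set of any family of real-analytic functions on an open subset of $\mathbb R^n$ is a countable union of analytic submanifolds.

For small $\epsilon$, the function $F(\mathbf u,\mathbf v)=\sum_{I}\lambda_i\mathcal C(u_i,v_i)$ is analytic on $\Omega\times\Omega$, where $\Omega=(0,1+\epsilon)^I$. Define
$$A=\{\mathbf u\in\Omega:F(\mathbf u,\mathbf v(r))=0\text{ for all } r\text{ in the cell}\},\qquad B=\{\mathbf v\in\Omega:F(\mathbf u,\mathbf v)=0\text{ for all }\mathbf u\in A\}.\tag{8}$$
These sets contain the curves $\mathbf u(s)$ and $\mathbf v(r)$, and $F=0$ on $A\times B$.

Write $A$ as a countable union of analytic submanifolds. The set of $s$ mapped into a given one has at most countably many isolated points. So for almost every $s$, the vector $\mathbf u'(s)$ is tangent to an analytic submanifold of $A$ through $\mathbf u(s)$. The same holds for $B$.

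At almost every $(s,r)$, we may therefore replace both curves by analytic germs in $A$ and $B$ with the same values and first derivatives. Equation (7) involves only these data, so it suffices to prove it for such germs.

**Step 2: Logarithmic relations.** Let $\mathcal K_1,\mathcal K_2$ be the fields of complex meromorphic germs in $s$ and in $r$. The ring $\mathcal K_1\otimes_{\mathbb C}\mathcal K_2$ embeds in the germs in $(s,r)$. Let $K$ be its fraction field. For Frank, differentiating $F=0$ gives
$$\sum_{I}\lambda_i\,\partial_s\log(z_i/a_i)=0.\tag{9}$$

For Clayton, call $i$ and $j$ equivalent if $z_i^{-\alpha}/z_j^{-\alpha}\in K$. Inequivalent germs $z_i^{-\alpha}$ are linearly independent over $K$. To see this, take a shortest relation and divide by one of its terms, obtaining $1+\sum g_j=0$. The logarithmic derivatives of each $g_j$ lie in $K$. Differentiating gives a shorter relation, unless every $g_j$ is constant, and that contradicts inequivalence.

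Hence $\sum\lambda_iz_i^{-\alpha}$ vanishes over each equivalence class. A class not containing $0$ would give a vanishing sum of positive terms. So there is only one class, and $h_i=(z_i/z_0)^\alpha$ lies in $K$ and satisfies
$$\alpha\,\partial_s\log(z_i/z_0)-\partial_s\log h_i=0.\tag{10}$$

**Step 3: Residues.** Choose subfields $K_1\subset\mathcal K_1$ and $K_2\subset\mathcal K_2$, finitely generated over $\mathbb C$, with $a_i\in K_1$, $b_i\in K_2$ and, for Clayton, $h_i\in K_1K_2$. Let $Y_1,Y_2$ be smooth irreducible affine varieties with these function fields. After shrinking them, we may assume the following:

- All $a_i,b_i$ are regular, and no $a_i$ has a zero.
- The differential of each non-constant $a_i$ or $b_i$ has no zero.
- If $a_i$ or $b_i$ is constant, then $z_i$ has no zero.

Each $z_i$ then has only simple zeros on $Y_1\times Y_2$, and every component of its zero set dominates $Y_1$. The zero set of $z_0$ is non-empty, because $a_0$ and $-b_0$ each omit only finitely many complex values.

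*Claim. Let $D$ be a component of some $\{z_l=0\}$. If $\sum c_j\,\partial_s\log g_j=0$, with $c_j\in\mathbb C$ and non-zero $g_j\in K_1K_2$, then $\sum c_j\operatorname{ord}_Dg_j=0$.*

Choose a $K_1$-linear map $\Lambda:\mathcal K_1\to K_1$ with $\Lambda(a_l')=1$. Then $\eth=\Lambda\circ\partial_s$ is a derivation of $K_1$, which we extend by zero on $K_2$. Clearing denominators in the relation and applying $\Lambda\otimes\mathrm{id}$ gives $\sum c_j\,\eth g_j/g_j=0$.

Since $D$ dominates $Y_1$, its local ring $\mathcal O_D$ is a localization of $K_1\otimes\mathbb C[Y_2]$. So $\eth$ preserves $\mathcal O_D$. Write each $g_j$ as a power of $z_l$ times a unit of $\mathcal O_D$. Since $\eth z_l=1$, we find $(\sum c_j\operatorname{ord}_Dg_j)/z_l\in\mathcal O_D$. This proves the claim.

All the orders $\operatorname{ord}_Dz_i$ are $0$ or $1$. For Clayton, (10) gives $\alpha(\operatorname{ord}_Dz_i-\operatorname{ord}_Dz_0)\in\mathbb Z$, so these orders are equal. For Frank, (9) gives
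$$\operatorname{ord}_Dz_0=\sum_{I\setminus\{0\}}\lambda_i\operatorname{ord}_Dz_i.$$
So the orders are again equal, and $I$ contains every stratum. In both cases, all $z_i$ with $i\in I$ have the same non-empty zero set.

**Step 4: A Möbius relation.** For all but finitely many $\zeta\in\mathbb C$, there is $Q\in Y_2$ with $b_0(Q)=-\zeta$. By Step 3, $a_i$ equals $-b_i(Q)$ on the whole fiber $\{a_0=\zeta\}$. Hence $a_i=R(a_0)$ for a rational function $R$, and $b_i=-R(-b_0)$. Exchanging $0$ and $i$ shows that $R$ has a rational inverse, so it is a Möbius map. The identity
$$\frac{R'(\zeta)R'(\zeta')}{(R(\zeta)-R(\zeta'))^2}=\frac1{(\zeta-\zeta')^2},$$
taken at $\zeta=a_0$ and $\zeta'=-b_0$, gives (7).

**Step 5: Conclusion.** We return to the original margins.

*Clayton.* For $i\in I\setminus\{0\}$, put
$$\pi_i=\lambda_i(z_i/z_0)^{-\alpha},\qquad \xi_i=\frac{a_i'/z_i}{a_0'/z_0}\ge0,\qquad \eta_i=\frac{b_i'/z_i}{b_0'/z_0}\ge0.$$
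Equation (2) and its derivatives give $\sum\pi_i=\sum\pi_i\xi_i=\sum\pi_i\eta_i=1$, while (7) gives $\xi_i\eta_i=1$. Thus $\sum\pi_i(\xi_i+1/\xi_i)=2$, which forces $\xi_i=\eta_i=1$.

So the locally Lipschitz function $z_i/z_0$ is constant on the part of the rectangle where $u_i,v_i>0$. It equals $1$ at $(1,1)$. Setting $r=1$ gives $u_i(s)=s$ wherever $u_i(s)>0$, and hence throughout by continuity. Likewise, $v_i(r)=r$.

*Frank.* Let $c$ be the copula density, which is continuous and positive on $[0,1]^2$. Equation (7) says $c(u_i,v_i)u_i'v_i'=c(s,r)$. Integrating,
$$\int_{u_i(s)}^1\int_{v_i(r)}^1c=\int_s^1\int_r^1c.$$
Let $\beta$ be a limit point of $((1-v_i(r))/(1-r))_i$ as $r\uparrow1$, and define $\beta'$ likewise from the $u_i$. Both have $\lambda$-average $1$. Dividing by $1-r$ and passing to the limit gives
$$\beta_i\int_{u_i(s)}^1c(u,1)\,du=\int_s^1c(u,1)\,du.$$
Dividing by $1-s$ and passing to the limit gives $\beta_i\beta_i'=1$. As before, this forces $\beta_i=\beta_i'=1$. The last display then gives $u_i(s)=s$. Symmetrically, $v_i(r)=r$.

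### C.2 Clayton with $\alpha\in\mathbb N$

Here poles from different strata could cancel, so we locate poles at which they cannot. We use the curve selection lemma [3, Prop. 8.1.13]: every point in the closure of a semialgebraic set is $\gamma(0)$ for a real-analytic arc $\gamma$ on $(-\epsilon,\epsilon)$ that lies in the set on $(0,\epsilon)$.

**Step 1: Arcs at a corner.** Fix a stratum $j$, and take the cell with lower-left corner $(s_j,r_j)$. Define $A,B$ as in (8), but in the coordinates $(1/a_i)$ and $(1/b_i)$, with $\Omega=(0,2]^I$. Now $F$ is rational, so $A$ and $B$ are semialgebraic by Hilbert's basis theorem.

Select arcs in $A$ and $B$ tending to the limits of the two original curves at the corner. This gives real meromorphic germs $\tilde a_i(\sigma)$ and $\tilde b_i(\sigma')$. They are at least $1/2$ for small positive arguments, and they satisfy
$$\sum_I\lambda_i\big(\tilde a_i(\sigma)+\tilde b_i(\sigma')\big)^{-\alpha}=0.\tag{11}$$
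Write $\tilde a_i=e_i\sigma^{-n_i}(1+O(\sigma))$, with $e_i>0$ and $n_i\ge0$. Both $\tilde a_i$ and $\tilde b_i$ have poles exactly when $i$ belongs to $I^*=\{i\in I:(s_i,r_i)=(s_j,r_j)\}$. Put $n=\max_{I^*}n_i\ge1$.

**Step 2: Poles that must be shared with the population.** Take $i\in I^*$ with $n_i=n$. For small $\sigma'>0$, the equation $\tilde a_i(\sigma)=-\tilde b_i(\sigma')$ has a complex root $\sigma_i$ such that $\sigma_i\to0$ and $\arg\sigma_i\to\pi/n$ as $\sigma'\downarrow0$. Let $J$ be the set of $l\in I$ with $\tilde a_l(\sigma_i)+\tilde b_l(\sigma')=0$.

For small $\sigma'$, every $l\in J$ lies in $I^*$ and has $n_l=n$. Indeed, $\tilde a_l(\sigma_i)$ is negative. This forces a pole of $\tilde a_l$, and then a pole of $\tilde b_l$. Moreover, $\arg\tilde a_l(\sigma_i)\to-n_l\pi/n$, where $1\le n_l\le n$.

Equation (11) holds for complex $\sigma$ in a fixed small disc. Its leading Laurent coefficient at $\sigma_i$ gives $\sum_J\lambda_l\,\tilde a_l'(\sigma_i)^{-\alpha}=0$. But $\tilde a_l'(\sigma_i)/\tilde a_i'(\sigma_i)\to e_l/e_i>0$. So for small $\sigma'$, some weight in $J$ is negative, that is, $0\in J$.

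Therefore $(s_j,r_j)=(0,0)$ and $n_0=n$. Since $j$ was arbitrary, there is only one cell, and $I^*=\{0,\dots,k\}$. Each positive term of (11) is at most the population term, so letting $\sigma\downarrow0$ gives $n_i\ge n_0$. Thus $n_i=n$ for every $i$.

**Step 3: The arcs are straight.** Reparametrize so that $x:=\tilde a_0=\sigma^{-n}$, rescaling the $e_i$ accordingly, and put $y=\tilde b_0(\sigma')$. By Step 2, $\sigma_i=y^{-1/n}e^{\pi\sqrt{-1}/n}$, and $\tilde a_i(\sigma_i)=-\tilde b_i(\sigma')$ is real for all large $y$. Since $\tilde a_i$ has real coefficients, its Laurent series contains only powers of $\sigma^n$. Hence
$$\tilde a_i=R_i(x),\qquad\tilde b_i=-R_i(-y),\qquad R_i(x)=e_ix+d_i+\rho_i(x),$$
where $\rho_i$ is analytic and vanishes at infinity.

Put $\tilde z_i=\tilde a_i+\tilde b_i$. For fixed $x$ and $y\to\infty$, we have $\tilde z_i/(x+y)=e_i+\rho_i(x)/y+O(y^{-2})$. Substitute this into (11), and set $\pi_i=\lambda_ie_i^{-\alpha}$ for $i\ge1$. The first two orders give $\sum\pi_i=1$ and $\sum\pi_i\rho_i/e_i\equiv0$. Therefore
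$$\sum_{i\ge1}\pi_i\,\tilde z_i/e_i=x+y,\qquad \sum_{i\ge1}\pi_i\,(\tilde z_i/e_i)^{-\alpha}=(x+y)^{-\alpha}.$$
Strict convexity gives $\tilde z_i=e_i(x+y)$, so $\rho_i\equiv0$.

**Step 4: Conclusion.** Since $F=0$ on $A\times B$, for every $s\in(0,1)$ and all large $y$ we have
$$\sum_{i\ge1}\lambda_i\,\big(a_i(s)+e_iy-d_i\big)^{-\alpha}=(a_0(s)+y)^{-\alpha}.$$
Both sides are rational in $y$, and the poles on the left cannot cancel. So $a_i=e_ia_0+d_i$, and symmetrically $b_i=e_ib_0-d_i$. Thus $z_i=e_iz_0$, and the value at $(1,1)$ gives $e_i=1$. Setting $r=1$, and then $s=1$, yields $u_i(s)=s$ and $v_i(r)=r$. ∎

## D Proof of Proposition 4

Let $\alpha=1/\theta$. Let $\nu$ be the law on the unit disc in $\mathbb R^2$ with density $\frac\alpha\pi(1-|\xi|^2)^{\alpha-1}$, and put $\Delta(P,\xi)=|P|^2-2P\cdot\xi+1$. We first show that, for $|\eta|<1<|P|$,
$$\int\frac{1-|\eta|^2}{\Delta(\eta,\xi)^{\alpha+1}}\,\Delta(P,\xi)^{-\alpha}\,\nu(d\xi)=|P-\eta|^{-2\alpha}.\tag{12}$$

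If $d=2\alpha+2$ is an integer, then $\nu$ is the projection onto two coordinates of the uniform law on the unit sphere of $\mathbb R^d$. In that case, (12) is the Poisson integral formula [4] for the harmonic function $|P-\cdot|^{2-d}$ on the unit ball.

For general $\alpha$, put $Q=P/|P|^2$. Then (12) is equivalent to
$$\int(1-|\eta|^2)\,\Delta(\eta,\xi)^{-\alpha-1}\Delta(Q,\xi)^{-\alpha}\,\nu(d\xi)=\big(1-2Q\cdot\eta+|Q|^2|\eta|^2\big)^{-\alpha}.$$
Both sides are real-analytic on $\{|\eta|<1,\ |Q|<1\}$. Their Taylor coefficients at the origin are rational in $\alpha$, because $\nu$ is rotation invariant and $\int|\xi|^{2n}d\nu=n!/((\alpha+1)\cdots(\alpha+n))$. These coefficients agree for infinitely many $\alpha$, hence for all $\alpha>0$.

Now let $P_{t,c}=(2+t,2+c)$. For both values of $X$, set
$$P(T>t,C>c\mid W=\xi)=\left(\frac{\Delta(P_{t,c},\xi)}{\Delta(P_{0,0},\xi)}\right)^{-\alpha}=\left(1+\frac{t^2+2(2-\xi_1)t}{9-4\xi_1-4\xi_2}+\frac{c^2+2(2-\xi_2)c}{9-4\xi_1-4\xi_2}\right)^{-\alpha}.$$
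This has the form $(1+A(t)+B(c))^{-\alpha}$, with $A$ and $B$ increasing from $0$ to $\infty$. It is therefore a joint survival function with the Clayton copula, so Route I holds.

By (12),
$$\mu_\eta(d\xi)=|P_{0,0}-\eta|^{2\alpha}\,\frac{1-|\eta|^2}{\Delta(\eta,\xi)^{\alpha+1}}\,\Delta(P_{0,0},\xi)^{-\alpha}\,\nu(d\xi)$$
is a probability measure. Its density with respect to $\nu$ is bounded above and away from zero. Mixing over $\mu_\eta$ gives, again by (12),
$$P(T>t,C>c)=\left(1+\frac{t^2+2(2-\eta_1)t}{|P_{0,0}-\eta|^2}+\frac{c^2+2(2-\eta_2)c}{|P_{0,0}-\eta|^2}\right)^{-\alpha},$$
which has the same Clayton copula.

Take $Z$ empty. Let $W\sim\mu_{(0,0)}$ given $x_0$, and $W\sim\mu_{(0,1/2)}$ given $x_1$. Then overlap holds, Route II holds by (1), and
$$x\text{-IE}(t)=\Big(1+\frac{t^2+4t}{8}\Big)^{-\alpha}-\Big(1+\frac{t^2+4t}{25/4}\Big)^{-\alpha}>0\qquad(t>0).$$
Using the same variable as $Z$, with $W$ empty, gives this expression for $x\text{-SE}(t)$. ∎
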